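# A SHORT CONVERGENCE PROOF FOR THE INERTIAL CENSOR-SEGAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Zhang and Ceng proved two weak convergence theorems for an inertial Censor-Segal algorithm, applied to a consistent split common fixed-point problem with firmly quasi-nonexpansive mappings that satisfy the usual demiclosedness condition. Besides bounds on the step-size factors, one theorem assumes a summability condition, and the other assumes nondecreasing inertial parameters with limit below $\sqrt5-2$. We derive both from a single inequality for a sum of two squares. The proof is self-contained and does not use the monotonicity of the inertial parameters.

**Key Words and Phrases:** Split common fixed-point problem, firmly quasi-nonexpansive mappings, inertial algorithm, weak convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H10, 65J15.

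## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given mappings $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$, the split common fixed-point problem (SCFP) asks for a point of
$$S=\{x\in F(U): Ax\in F(T)\}. \tag{1.1}$$
The case of two metric projections is the split feasibility problem [5].

For firmly quasi-nonexpansive $U$ and $T$, Censor and Segal [6] treated the SCFP by the iteration
$$x^{k+1}=U(x^k-\tau A^*(I-T)Ax^k),\qquad 0<\tau<2/\|A\|^2. \tag{1.2}$$
Cui, Zhang and Ceng [8] combined (1.2) with the inertial step of Alvarez and Attouch [1] and an adaptive step-size of the type used in [9]. Their method, recalled as Algorithm 1 below, has inertial parameters $\theta_k\in[0,\theta]$, where $\theta<1$, and step-size factors $\rho_k\in(0,2)$. Assuming that $S\neq\emptyset$ and that $I-U$ and $I-T$ are demiclosed at $0$, they proved weak convergence to a point of $S$ under either of the following conditions [8, Theorems 4.1 and 4.3]:
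$$\liminf_{k\to\infty}\rho_k(2-\rho_k)>0\quad\text{and}\quad\sum_{k=1}^\infty\theta_k\|x^k-x^{k-1}\|^2<\infty; \tag{a1}$$
$$\liminf_{k\to\infty}\rho_k(1-\rho_k)>0\quad\text{and}\quad\theta_k\uparrow\theta\in[0,\sqrt5-2). \tag{a2}$$

The two cases have separate proofs in [8]. The first rests on a lemma from [1] about second-order difference inequalities. The second uses a Lyapunov function with the negative term $-\theta_k\|x^{k-1}-z\|^2$, where $z\in S$. One shows that this function decreases, using the monotonicity of $\{\theta_k\}$. One then bounds it from below by an induction, and finally recovers the convergence of $\|x^k-z\|$.

The most economical general version of this argument known to us is due to Maulén, Fierro and Peypouquet [11, Section 2]. It has the same three stages, the last being a summation of positive parts; see [7, 12] for extensions. For the relaxed inertial proximal algorithm, Attouch and Cabot [2] allow non-monotone parameters by summing the second-order inequality with weights built from products of the $\theta_k$.

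In this paper we use the weights of [2] to define a point $u^k$, and we study
$$\|u^k-z\|^2+\|u^k-x^k\|^2. \tag{1.3}$$
The point $u^k$ is the analogue of the auxiliary point in Beck and Teboulle's analysis of Nesterov-type acceleration [4]. Our contribution is the observation that (1.3) satisfies one first-order inequality (Lemma 3.2) which settles (a1) and (a2) together. No second-order difference lemma, summation of positive parts or lower-bound argument is needed. The same computation covers arbitrary $\theta_k\in[0,\theta]$ in (a2). A final example, which is not part of the proof, shows that the constant $\sqrt5-2$ cannot be increased.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and "$\rightharpoonup$" denotes weak convergence. The facts in this section are standard [3, 13]; their short proofs are included.

**Definition 2.1** Let $T:H\to H$ with $F(T)\ne\emptyset$.

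(i) $T$ is *firmly quasi-nonexpansive* if
$$\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2,\qquad x\in H,\ z\in F(T). \tag{2.1}$$

(ii) $I-T$ is *demiclosed at* $0$ if $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$ imply $x\in F(T)$.

Writing $Tx-z=(x-z)-(x-Tx)$ and expanding the square turns (2.1) into
$$\|x-Tx\|^2\le\langle x-Tx,x-z\rangle. \tag{2.2}$$
Another expansion gives, for $p,q\in H$ and $t\in\mathbb R$,
$$\|tp-(t-1)q\|^2=t\|p\|^2-(t-1)\|q\|^2+t(t-1)\|p-q\|^2. \tag{2.3}$$

**Lemma 2.2** (Opial [13]) *Let $C\subset H$ be nonempty. If $\{\|x^k-z\|\}$ converges for every $z\in C$, and $C$ contains all weak cluster points of $\{x^k\}$, then $\{x^k\}$ converges weakly to a point of $C$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $z,z'$ coincide. The sequence
$$2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. $\square$

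## 3. The algorithm

In Sections 3 and 4 we keep the standing assumptions of [8]:

(i) $S\ne\emptyset$;

(ii) $U$ and $T$ are firmly quasi-nonexpansive;

(iii) $I-U$ and $I-T$ are demiclosed at $0$.

**Algorithm 1** [8] Choose $x^0,x^1\in H_1$. For $k\ge1$, take $0\le\theta_k\le\theta<1$ and $0<\rho_k<2$, and compute
$$\left[\begin{array}{l}
w^k=x^k+\theta_k(x^k-x^{k-1}),\\
r^k=(I-T)Aw^k,\\
y^k=w^k-\tau_kA^*r^k,\\
x^{k+1}=Uy^k,
\end{array}\right. \tag{3.1}$$
where $\tau_k=\rho_k\|r^k\|^2/\|A^*r^k\|^2$ if $A^*r^k\ne0$, and $\tau_k=0$ otherwise.

The first lemma contains the usual estimates for the non-inertial step from $w^k$ to $x^{k+1}$. Put
$$e_k=\frac{2-\rho_k}{\rho_k}\|y^k-w^k\|^2+\|x^{k+1}-y^k\|^2. \tag{3.2}$$

**Lemma 3.1** *For all $z\in S$ and $k\ge1$,*
$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-e_k, \tag{3.3}$$
$$\rho_k\|r^k\|\le\|A\|\,\|y^k-w^k\|, \tag{3.4}$$
$$\|x^{k+1}-w^k\|^2\le\frac{2}{2-\rho_k}\,e_k. \tag{3.5}$$

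*Proof.* Since $Az\in F(T)$, (2.2) gives $\|r^k\|^2\le\langle A^*r^k,w^k-z\rangle$. In particular, $A^*r^k=0$ forces $r^k=0$, so $\tau_k\|A^*r^k\|^2=\rho_k\|r^k\|^2$ in all cases. Thus $\|y^k-w^k\|^2=\rho_k\tau_k\|r^k\|^2$, and
$$\begin{aligned}
\|y^k-z\|^2&\le\|w^k-z\|^2-2\tau_k\|r^k\|^2+\|y^k-w^k\|^2\\
&=\|w^k-z\|^2-\frac{2-\rho_k}{\rho_k}\|y^k-w^k\|^2.
\end{aligned}$$
Applying (2.1) to $U$ at $y^k$ yields (3.3). Next, (3.4) follows from
$$\rho_k\|r^k\|^2=\|y^k-w^k\|\,\|A^*r^k\|\le\|y^k-w^k\|\,\|A\|\,\|r^k\|.$$
Finally, the Cauchy-Schwarz inequality gives
$$\big(\|y^k-w^k\|+\|x^{k+1}-y^k\|\big)^2\le\Big(\frac{\rho_k}{2-\rho_k}+1\Big)e_k,$$
which implies (3.5). $\square$

We now turn to the inertial step. For a given run of the algorithm, define
$$t_k=1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots,\qquad u^k=x^k+t_k(w^k-x^k).$$
Thus $u^k$ is the point at which the iterates would come to rest if only the inertial steps were performed from time $k$ on. Clearly
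$$1\le t_k\le\frac1{1-\theta},\qquad t_k-1=\theta_{k+1}t_{k+1}. \tag{3.6}$$

**Lemma 3.2** *Let $z\in S$ and $E_k=\|u^k-z\|^2+\|u^k-x^k\|^2$. Then, for all $k\ge1$,*
$$E_{k+1}\le E_k-t_ke_k+(t_k-1)(2t_k-1)\min\big\{\|x^{k+1}-x^k\|^2,\ t_k\|x^{k+1}-w^k\|^2\big\}. \tag{3.7}$$

*Proof.* Write $t=t_k$, $p=w^k-x^k$ and $q=x^{k+1}-x^k$. Then $u^k-x^k=tp$ and, by (3.6), $u^{k+1}-x^{k+1}=(t-1)q$. Equivalently,
$$u^k=tw^k-(t-1)x^k,\qquad u^{k+1}=tx^{k+1}-(t-1)x^k.$$
Hence, by (2.3),
$$\begin{aligned}
E_k&=t\|w^k-z\|^2-(t-1)\|x^k-z\|^2+t(2t-1)\|p\|^2,\\
E_{k+1}&=t\|x^{k+1}-z\|^2-(t-1)\|x^k-z\|^2+(t-1)(2t-1)\|q\|^2.
\end{aligned}$$
Subtracting and using (3.3), we get
$$E_{k+1}-E_k\le-te_k+(2t-1)\big[(t-1)\|q\|^2-t\|p\|^2\big].$$
The bracket is at most $(t-1)\|q\|^2$. It is also at most $t(t-1)\|p-q\|^2$, because the left side of (2.3) is nonnegative. Since $q-p=x^{k+1}-w^k$, this proves (3.7). $\square$

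## 4. Convergence analysis

The two entries of the minimum in (3.7) correspond to the two alternatives in the following theorem.

**Theorem 4.1** *Under assumptions* (i)–(iii), *let $\{x^k\}$ be generated by Algorithm 1. Suppose that there are constants $\sigma,\rho$ with $0<\sigma\le\rho_k\le\rho<2$ for all large $k$, and that either*
$$\sum_{k=1}^\infty\theta_k\|x^k-x^{k-1}\|^2<\infty \tag{b1}$$
*or*
$$2\theta(1+\theta)<(2-\rho)(1-\theta)^2. \tag{b2}$$
*Then $\{x^k\}$ converges weakly to a point of $S$.*

*Proof.* After discarding finitely many terms, we may assume that $\sigma\le\rho_k\le\rho$ for all $k$. Fix $z\in S$.

We first find $\varepsilon>0$ and a summable sequence $\eta_k\ge0$ such that
$$E_{k+1}\le E_k-\varepsilon e_k+\eta_k. \tag{4.1}$$
Under (b1), use the first entry of the minimum in (3.7). By (3.6), we may take
$$\varepsilon=1,\qquad \eta_k=\frac{2\theta_{k+1}}{(1-\theta)^2}\|x^{k+1}-x^k\|^2.$$
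Under (b2), use the second entry together with (3.5). Since $t_k\ge1$ and $(t_k-1)(2t_k-1)\le\theta(1+\theta)/(1-\theta)^2$, we may take
$$\varepsilon=1-\frac{2\theta(1+\theta)}{(2-\rho)(1-\theta)^2},\qquad\eta_k=0.$$

By (4.1), the nonnegative sequence $E_k+\sum_{j\ge k}\eta_j$ decreases by at least $\varepsilon e_k$ at step $k$. Therefore $\{E_k\}$ converges and $e_k\to0$. From (3.2) and (3.4) we obtain
$$y^k-w^k\to0,\qquad (I-U)y^k=y^k-x^{k+1}\to0,\qquad (I-T)Aw^k\to0. \tag{4.2}$$

We next check the hypotheses of Lemma 2.2. As $\|x^k-z\|\le2\sqrt{E_k}$, the number $\ell=\limsup_k\|x^k-x^{k-1}\|$ is finite. By (4.2) and
$$\|x^{k+1}-x^k\|\le\theta\|x^k-x^{k-1}\|+\|x^{k+1}-w^k\|,$$
we have $\ell\le\theta\ell$, so $\ell=0$. Consequently $w^k-x^k$, $y^k-x^k$ and $u^k-x^k$ all tend to $0$. In particular, $\|x^k-z\|^2$ converges to $\lim_kE_k$.

If $x^{k_i}\rightharpoonup\bar x$, then $y^{k_i}\rightharpoonup\bar x$ and $Aw^{k_i}\rightharpoonup A\bar x$. By (4.2) and demiclosedness, $\bar x\in S$. Since $z\in S$ was arbitrary, Lemma 2.2 completes the proof. $\square$

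**Corollary 4.2** [8, Theorems 4.1 and 4.3] *Under assumptions* (i)–(iii) *and either* (a1) *or* (a2), *the sequence generated by Algorithm 1 converges weakly to a point of $S$.*

*Proof.* Condition (a1) keeps $\rho_k$ away from $0$ and $2$, and it contains (b1). Under (a2), we have $\theta_k\le\theta$, and there is $\sigma>0$ with $\sigma\le\rho_k\le1$ for all large $k$. For $\rho=1$, condition (b2) reads $\theta^2+4\theta<1$, that is, $\theta<\sqrt5-2$. $\square$

**Remark 4.3** Theorem 4.1 requires neither monotonicity nor convergence of $\{\theta_k\}$. The bound (b2) has the same form as the known bounds for inertial forward-backward and Krasnoselskii-Mann iterations; compare [10, Remark 3] and [11, Remark 5].

## 5. An example

We show that Corollary 4.2 fails if $\sqrt5-2$ is replaced in (a2) by a larger number. Plane rotations were used for a similar, numerical, test of tightness in [7, Section 3.2].

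Let $H_1=H_2=\mathbb C$, regarded as the real plane, and let $A=I$. If $\operatorname{Re}\mu>|\mu|^2$, then $|\mu|^2+|1-\mu|^2<1$. Multiplication by such a $\mu$ has fixed point set $\{0\}$ and has the properties required in (ii) and (iii).

Fix $\theta\in(\sqrt5-2,1)$. Put $\zeta=(1+\theta)e^{-i\varphi}-\theta e^{-2i\varphi}$, and let $\xi$ be a square root of $\zeta$ with $\operatorname{Re}\xi\ge0$. Since $|\zeta|^2=1+2\theta(1+\theta)(1-\cos\varphi)$, Taylor's formula gives
$$2(\operatorname{Re}\xi)^2=|\zeta|+\operatorname{Re}\zeta=2+\tfrac12(\theta^2+4\theta-1)\varphi^2+O(\varphi^4).$$
We can therefore fix a small $\varphi\in(0,\pi)$ with $\operatorname{Re}\xi>1$. Then $\mu=1/\xi$ satisfies $\operatorname{Re}\mu>|\mu|^2$. By continuity, so does $\nu=1-(1-\mu)/\rho$ for some $\rho\in(0,1)$ close to $1$.

Take $Ux=\mu x$, $Tx=\nu x$, $\theta_k\equiv\theta$ and $\rho_k\equiv\rho$. Then $S=\{0\}$, and Algorithm 1 becomes $x^{k+1}=\mu^2w^k=w^k/\zeta$. Starting from $x^0=1$ and $x^1=e^{i\varphi}$, induction gives $w^k=\zeta e^{i(k+1)\varphi}$ and $x^k=e^{ik\varphi}$. This sequence does not converge.

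## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping,* Set-Valued Anal., **9**(2001), 3-11.

[2] H. Attouch, A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators,* Math. Program., **184**(2020), 243-287.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* Springer, 2011.

[4] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems,* SIAM J. Imaging Sci., **2**(2009), 183-202.

[5] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space,* Numer. Algorithms, **8**(1994), 221-239.

[6] Y. Censor, A. Segal, *The split common fixed point problem for directed operators,* J. Convex Anal., **16**(2009), 587-600.

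[7] D. Cortild, J. Peypouquet, *Krasnoselskii-Mann iterations: inertia, perturbations and approximation,* J. Optim. Theory Appl. (2025), doi:10.1007/s10957-024-02600-5.

[8] H. Cui, H. Zhang, L. Ceng, *An inertial Censor-Segal algorithm for split common fixed-point problems,* Fixed Point Theory, **22**(2021), 93-104.

[9] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms,* Inverse Problems, **28**(2012), 085004.

[10] D.A. Lorenz, T. Pock, *An inertial forward-backward algorithm for monotone inclusions,* J. Math. Imaging Vision, **51**(2015), 311-325.

[11] J.J. Maulén, I. Fierro, J. Peypouquet, *Inertial Krasnoselskii-Mann iterations,* arXiv:2210.03791, version of August 2023.

[12] J.J. Maulén, F. Roldán, C. Vega, *Relaxed and inertial nonlinear forward-backward algorithm,* arXiv:2507.18856.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings,* Bull. Amer. Math. Soc., **73**(1967), 591-597.
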